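# Sampling under Unknown Transformations, beyond Generic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dokmanić showed that for almost every $m\times n$ matrix $A$ with $m\ge 2n$, every $x$ is determined, exactly or up to scale, by $y=TAx$, where $T$ is an unknown member of a countable set of invertible diagonalizable matrices. This theorem and its later extensions discard a null set of matrices, and a null set may contain every matrix over a finite alphabet. We prove the same conclusion, at the same threshold, for matrices with iid nonconstant subgaussian entries, including random signs. For entries uniform on $q$ equally spaced levels and any $N$ invertible transformations, the failure probability is at most $4N^2q^{-cn}$, with an absolute constant $c>0$. Thus $O(1+n^{-1}\log N)$ bits per entry suffice, and at $m=2n$ this order is optimal. We also extend the theorem to every $m>n$: the signals consistent with $y$ span at most $\lceil n/(m-n)\rceil$ dimensions, and this bound is attained. Both results rest on a new lemma: a block matrix $[S_1A,\dots,S_kA]$ has its generic rank except with exponentially small probability, uniformly in the matrices $S_i$.

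## I. Introduction

Suppose that a device mixes $n$ unknown values into $m$ outputs through switches, so that every mixing weight is $\pm1$. The outputs then pass through one of many possible channels, and nobody records which. Do the received values still determine the input?

The model is
$$y=TAx,\qquad T\in\mathcal T, \tag{1}$$
where the $m\times n$ matrix $A$ and the set $\mathcal T$ are known, while $x\in\mathbb C^n$ and $T$ are not. The members of $\mathcal T$ may be relabelings, delays, filters or patterns of sensor gains.

For permutations, Unnikrishnan, Haghighatshoar and Vetterli [1] proved that $m\ge2n$ gives uniqueness for almost all $A$. Dokmanić [2] extended this, up to a scale determined by eigenvalues, to countable sets of invertible diagonalizable transformations. Tsakiris and Peng [3], [4], [5] treated general linear maps under the name *homomorphic sensing*.

All these theorems concern generic $A$. For a finite alphabet one can combine them with the Schwartz–Zippel lemma [6], but for $N$ transformations this requires about $nN^2$ symbols. It says nothing about sign matrices, even when $N=2$. In coding theory, small alphabets are known to suffice for particular families built from deletions and permutations, at the price of a linear surplus of measurements [7], [8].

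We show that genericity can be dropped at no cost in measurements. Let $\mathcal T$ be any set of $N$ invertible complex matrices, and let the entries of $A$ be iid uniform on $q\ge2$ equally spaced real levels. Theorem 4 gives the following.

- If $m\ge2n$, the conclusion of [2] holds with probability at least $1-4N^2q^{-cn}$. In particular, one random sign matrix handles exponentially many transformations.
- For any $m>n$, put $\ell=\lceil n/(m-n)\rceil$. With probability at least $1-2N^{\ell+1}q^{-c_\ell m}$, every $y$ confines $x$ to a subspace of dimension $\ell$. Recovery up to scale is the case $\ell=1$.

The theorem covers every nonconstant subgaussian distribution. Gaussian entries correspond to $q=\infty$, which returns the theorem of [2].

The proof reduces both statements to the rank of a block matrix $[S_1A,\dots,S_kA]$. For $k=1$ and $S_1=I$ this is the singularity problem for random matrices. Exponential bounds for that problem are due to Kahn, Komlós and Szemerédi [9], Rudelson and Vershynin [10], and Bourgain, Vu and Wood [11], and the bound $q^{-cn}$ is due to Karingula and Lovett [12]. Repeated random blocks have been studied for entries with densities [13], [14]. Here the entries may be discrete, each is used $k$ times, and the coefficients $S_i$ are arbitrary, with no control on their norms or conditioning.

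From [10] we borrow the strategy of sorting null vectors by their arithmetic structure and covering each class by a net. The new ingredient is a covering bound that works inside an arbitrary subspace of matrices. We then exchange columns one at a time, in the manner of Lindeberg. Our subject is uniqueness, and we do not address noise or algorithms.

## II. Main Result

We write $\mathcal R$ and $\mathcal N$ for range and nullspace, and $|\cdot|$ for the Euclidean or Frobenius norm. Fix an integer $K\ge1$. A real random variable $\xi$ has *resolution* $q\ge2$ if
$$\mathbb E e^{t(\xi-\mathbb E\xi)}\le e^{Kt^2}\ \ (t\in\mathbb R),\qquad \psi(t):=|\mathbb Ee^{\mathrm it\xi}|\le(1+t^2)^{-1/K}\ \ (|t|\le q). \tag{2}$$
Shifting $\xi$ does not affect (2), and rescaling $A$ does not affect recovery. The following distributions are therefore covered.

- A standard Gaussian has every resolution, with $K=2$.
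- A small multiple of any nonconstant subgaussian variable has resolution $2$ for some $K$, because $\psi(t)=1-t^2\operatorname{Var}(\xi)/2+o(t^2)$.
- The uniform distribution on $\{1/q,2/q,\dots,1\}$ has resolution $q$, with $K=80$. The first condition is Hoeffding's lemma. For $|t|\le\pi$, the bounds $\cos x\le1-2x^2/\pi^2$ on $[-\pi,\pi]$ and $\operatorname{Var}\xi\ge1/16$ give $\psi(t)^2\le 1-t^2/40$. For $\pi\le|t|\le q$, we have $\psi(t)=|\sin(t/2)|/|q\sin(t/2q)|\le2.1/|t|$.

Unless stated otherwise, $A\in\mathbb R^{m\times n}$ has iid entries of resolution $q$. Given $S_1,\dots,S_k\in\mathbb C^{p\times m}$, let
$$M(A)=[S_1A,\dots,S_kA].$$
The *generic rank* of $M$ is its maximal rank over $\mathbb C^{m\times n}$. Since minors are polynomials, it is attained at almost all complex matrices and at almost all real matrices.

**Lemma 1.** *There is $c=c(K,k)>0$ such that, for all $m,n,p$ and all $S_1,\dots,S_k$, the matrix $M(A)$ has its generic rank with probability at least $1-2q^{-cn}$.*

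The proof needs two auxiliary lemmas. For $v\in\mathbb R^m$ put
$$\Psi(v)=\prod_i\psi(v_i),\qquad h(v)=\sum_i\log(1+v_i^2).$$
The first lemma says that $\Psi$ is rarely large. Part (a) adapts Talagrand's proof of the dual Sudakov inequality [15], and part (b) uses the Halász–Montgomery large values argument [16].

**Lemma 2.** *Let $E\subseteq\mathbb R^m$ be a subspace of dimension at most $d$, where $d\ge1$. Let $\Delta=3\sqrt d$ and $v_1,\dots,v_J\in E$.*

*(a) If the mutual distances of the $v_j$ are at least $\Delta$, then $\sum_je^{-2h(v_j)}\le2$.*

*(b) Let $s$ be a positive integer, $\alpha=\Delta/\sqrt s$ and $Q=q\sqrt s$. If the mutual distances lie in $[\alpha,\alpha\sqrt Q]$ and all $\Psi(v_j)\ge\theta>0$, then $J\le2e^{2\Delta^2}\theta^{-4Ks}$.*

*Proof.* (a) Let $Z$ have density $\omega(z)=(2/\pi)^me^{-2h(z)}$. Its coordinates are independent, centered and of variance one. Let $G$ be the set of vectors whose projection on $E$ has norm at most $\sqrt{2d}$. Then $\mathbb P(Z\in G)\ge1/2$ by Markov's inequality, and the sets $v_j+G$ are disjoint.

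For real $a,b$,
$$(1+(a+b)^2)(1+(a-b)^2)\le(1+a^2+b^2)^2\le(1+a^2)^2(1+b^2)^2.$$
Hence $h(z+v)+h(z-v)\le2h(z)+2h(v)$. By the symmetry of $G$ and $\omega$,
$$\mathbb P(Z\in v+G)=\int_G\frac{\omega(z+v)+\omega(z-v)}2\,dz\ge\int_G\sqrt{\omega(z+v)\omega(z-v)}\,dz\ge\tfrac12e^{-2h(v)}.$$
Summing over the $v_j$ proves (a).

(b) For all real $t$,
$$\psi(t/\sqrt s)^{Ks}\le e^{t^2/Q}/(1+t^2).$$
For $|t|\le Q$ this follows from (2) and $(1+t^2/s)^s\ge1+t^2$. For $|t|>Q$ it follows from $e^{|t|}\ge1+t^2$. Thus $\Theta=\Psi^{2Ks}$ satisfies $\Theta(v)\le e^{2\Delta^2}e^{-2h(\sqrt s\,v)}$ when $|v|\le\alpha\sqrt Q$.

The function $\Theta$ is the characteristic function of a random vector $X$, namely a sum of $Ks$ independent symmetrized columns of $A$. By Cauchy–Schwarz,
$$(J\theta^{2Ks})^2\le\Big|\mathbb E\sum_je^{\mathrm i\langle v_j,X\rangle}\Big|^2\le\sum_{j,j'}\Theta(v_j-v_{j'})\le 2Je^{2\Delta^2}.$$
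In the last step we applied (a), for each $j'$, to the points $\sqrt s(v_j-v_{j'})$. ∎

Call a random vector *admissible* if it is distributed as a column of $A$, or as such a column plus an independent standard Gaussian vector. An admissible $a$ has mean $\mu=(\mathbb E\xi)\mathbf 1$ and satisfies
$$\mathbb Ee^{\langle v,a-\mu\rangle}\le e^{2K|v|^2},\qquad|\mathbb Ee^{\mathrm i\langle v,a\rangle}|\le\Psi(v).$$
The next lemma says that, on the directions left undetermined by $n-1$ columns, one more column is unlikely to satisfy any given polynomial equation.

**Lemma 3.** *For every $\nu\ge2$ there are $c>0$ and $n_0$, depending only on $K$ and $\nu$, with the following property. Let $n\ge n_0$. Let $\mathcal W\subseteq\mathbb R^{m\times\nu}$ be a subspace on which $w\mapsto A_*^\top w$ is injective for some $A_*\in\mathbb R^{m\times n}$. Let $B\in\mathbb R^{m\times(n-1)}$ have independent admissible columns.*

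*Then, with probability at least $1-q^{-cn}$, the matrix $B$ satisfies the following. Whenever $0\ne w\in\mathcal W$, $B^\top w=0$, the columns of $P$ are an orthonormal basis of $\mathcal R(w)$, and $f$ is a nonzero real polynomial of degree at most $\nu$, an independent admissible vector $a$ obeys*
$$\mathbb P_a\big(f(P^\top a)=0\big)\le q^{-cn}.$$

*Proof.* We have $\dim\mathcal W\le\nu n$. So the span $E$ of all columns of all members of $\mathcal W$ has dimension at most $d=\nu^2n$. We write $E^r$ for the space of $m\times r$ matrices with columns in $E$, always with $r\le\nu$. Set
$$\Delta=3\nu\sqrt n,\qquad\beta=1/(64\nu),\qquad u=q^\beta .$$
Constants $C,c>0$ depend only on $K,\nu$ and may change between occurrences. In Steps 1–4 they do not depend on the parameters $s$ and $\gamma$, which are fixed at the end of Step 4. We take $n_0$ large last.

For $Y\in\mathbb R^{m\times r}$ and $\tau>0$, let $\Gamma(Y,\tau)=\mathbb E\Psi(Yg/\tau)$, where $g$ is standard Gaussian in $\mathbb R^r$. Since $e^{-|x|^2/2}=\mathbb Ee^{\mathrm i\langle g,x\rangle}$, every admissible $a$ and every $b\in\mathbb R^r$ satisfy
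$$\mathbb E\exp\big(-|Y^\top a-b|^2/2\tau^2\big)\le\Gamma(Y,\tau). \tag{3}$$

**Step 1: sets of small diameter.** Let $B_0=B-\mu\mathbf 1^\top$ and $L=C_1u$. Let $\Omega$ be the event that $|B_0^\top v|\le L\sqrt n\,|v|$ for all $v\in E$. The subgaussian tail bound, applied on $1/4$-nets of the unit spheres of $E$ and $\mathbb R^{n-1}$, gives
$$\mathbb P(\Omega^c)\le9^{d+n}e^{-L^2n/(32K)}.$$
As $u^2\ge1+2\beta\log q$, we can fix $C_1\ge1$ so that this is at most $q^{-n}$.

Say that a set $\mathcal Y\subseteq E^r$ is *hit* if $\Omega$ occurs and $B^\top Y=0$ for some $Y\in\mathcal Y$. Suppose that $\mathcal Y$ is deterministic, has diameter at most $\varepsilon$, and consists of matrices of norm at most $\rho$. Then for any $Y_0\in\mathcal Y$ and $\tau>0$,
$$\mathbb P(\mathcal Y\text{ is hit})\le(1+4\rho/\varepsilon)^r\,e^{2L^2\varepsilon^2n/\tau^2}\,\Gamma(Y_0,\tau)^{n-1}. \tag{4}$$
Indeed, $B^\top Y=0$ gives $B_0^\top Y=\mathbf 1b^\top$ with $b=-Y^\top\mu$, and on $\Omega$ this forces $|b|\le2L\rho$. That ball has an $L\varepsilon$-net with at most $(1+4\rho/\varepsilon)^r$ points. For some point $b_0$ of the net,
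$$|B_0^\top Y_0-\mathbf 1b_0^\top|\le2L\varepsilon\sqrt n.$$
Now apply Markov's inequality to $\exp(-|B_0^\top Y_0-\mathbf 1b_0^\top|^2/2\tau^2)$. This is a product of $n-1$ independent factors whose means are bounded by (3), so (4) follows.

**Step 2: null vectors are spread.** For a unit vector $v\in\mathbb R^m$ and $|t|\le q$, (2) gives $\Psi(tv)\le(1+t^2)^{-1/K}$. Considering the event $1/2\le|g|\le1$ shows that $\Gamma(v,1/u)\le1-c$. Splitting at $|g|=u^{-1/2}$ and $|g|=q/u$ shows that $\Gamma(v,1/u)\le u^{-1/2}+u^{-1/K}+u^2/q^2$. Use the first bound for bounded $q$ and the second for large $q$. We obtain $\kappa=\kappa(K,\nu)>0$ such that
$$\Gamma(v,1/u)\le q^{-\kappa}\qquad\text{for all }q\ge2. \tag{5}$$

Let $\eta=c_1/u^2$, where $c_1$ and $\delta$ are small constants chosen below. For a unit vector $v$, write $z=\sqrt n\,v/\eta$. Call $v$ *spread* if $\sum_i\min(1,z_i^2)\ge\delta n$.

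If $v$ is not spread, at most $\delta n$ coordinates of $z$ exceed $1$ in modulus. Concavity of the logarithm and $|z|^2=n/\eta^2$ then give
$$h(z)\le h_0:=\delta n\big(1+\log(1+\delta^{-1}\eta^{-2})\big).$$
By Lemma 2(a), a $\Delta$-separated family of such $z$ in $E$ has at most $2e^{2h_0}$ members. So the unit vectors of $E$ that are not spread split into at most $2e^{2h_0}$ sets of diameter at most $\varepsilon=6\nu\eta$.

Apply (4) to each set, with $r=\rho=1$ and $\tau=1/u$. The exponential factor is $\exp(2(6\nu C_1c_1)^2n)$, and we fix $c_1$ so that it is at most $2^{\kappa n/4}$. Next, since
$$h_0/n\le\delta\big(1+\log(1+\delta^{-1}c_1^{-2})+4\beta\log q\big),$$
we can fix $\delta$ so that $e^{2h_0}\le q^{\kappa n/4}$ for all $q\ge2$. By (5), the probability that one of the sets is hit is at most $Cq^Cq^{-\kappa n/2}\le q^{-\kappa n/4}$.

**Step 3: subspaces without resonance.** Let $s$ be a positive integer and $0<\gamma\le\beta/(4Ks\nu)$. Put
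$$\alpha=\Delta/\sqrt s,\quad Q=q\sqrt s,\quad\theta=u^{-n/(4Ks)},\quad R_0=q\sqrt{\delta n/2},\quad R_1=q^{\gamma n}.$$
Then $\theta\le R_1^{-\nu}$, and $\alpha,R_0\ge1$ for large $n$. Call $v\in E$ *resonant* if $|v|\ge R_0$ and $\Psi(v)\ge\theta$. Call a subspace *spread* if all its unit vectors are spread.

Let $P\in E^r$ have orthonormal columns. Suppose that $\mathcal R(P)$ is spread and has no resonant vector of norm less than $R$, where $R\le R_1$. We claim that
$$\Gamma(P,\tau)\le C(u^2\tau)^r\qquad\text{for all }\tau\ge u\alpha/R. \tag{6}$$

Let $v$ be a spread unit vector and $0\le t\le R_0$. At most $t^2/q^2\le\delta n/2$ coordinates have $|tv_i|>q$. For the others, use (2) and $\log(1+t^2v_i^2)\ge\min(1,z_i^2)\log(1+t^2\eta^2/n)$. This gives
$$\Psi(tv)\le(1+t^2\eta^2/n)^{-\delta n/(2K)}\le(1+c\eta^2t^2)^{-\nu},$$
where the last step is Bernoulli's inequality, valid once $\delta n\ge2K\nu$.

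Now split the expectation defining $\Gamma(P,\tau)$ into three ranges.

- The range $|g|/\tau\le R_0$ contributes at most $C(\tau/\eta)^r$, because the density of $g/\tau$ is at most $\tau^r$.
- The range $R_0<|g|/\tau<R$ contributes at most $\theta$.
- The rest contributes at most $\mathbb P(|g|\ge u\alpha)\le2^{r/2}e^{-u^2\alpha^2/4}\le C\theta$.

Since $\tau\ge1/R_1$, we have $\theta\le\tau^r$. This proves (6).

**Step 4: short resonant vectors are unlikely.** Consider any $w\in\mathcal W$ whose range is spread and contains a resonant vector of norm at most $R_1$. Let $r=\operatorname{rank}w$, and let $v$ be a shortest resonant vector in $\mathcal R(w)$. Complete $v$ to an orthogonal basis of $\mathcal R(w)$ whose vectors all have length $|v|$. This gives a matrix $Y\in E^r$ with first column $v$. If $B^\top w=0$, then $B^\top Y=0$.

Fix $r$ and $R=2^jR_0\le R_1$, with $j\ge0$ an integer. Let $\mathcal Y$ be the deterministic set of all such $Y$ with $R\le|v|<2R$. Their norms are at most $\rho=2\nu R$. We have $R/\alpha\ge cQ$, so by taking $s$ large we may assume
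$$6\le\sqrt Q\le R/\alpha\le R_1 .$$

*Reduction to one subspace.* Each $Y\in\mathcal Y$ belongs to
$$\mathcal W_G=\{Y\in E^r:YG\in\mathcal W\}$$
for some $G\in\mathbb R^{r\times\nu}$ of rank $r$. If $Y\in\mathcal W_G$ and $A_*^\top Y=0$, then $YG=0$ and hence $Y=0$. Therefore $\dim\mathcal W_G\le rn$. We show that there are at most $(nR_1)^C$ of these subspaces such that every $Y\in\mathcal Y$ is within $\alpha$ of one of them.

For arbitrary $G$, let $\Phi_G$ send $Y\in E^r$ to the projection of $YG$ on $\mathcal W^\perp$. Let $J_G=(I+\Phi_G^*\Phi_G)^{-1}$ and $D=\dim E^r\le\nu^3n$. In an orthonormal basis, the entries of $J_G$ lie in $[-1,1]$. They are ratios of polynomials in $G$ of degree at most $2D$, with a positive denominator.

We use Warren's theorem in the form that allows zero signs [17], [18]: $b$ real polynomials of degree at most $D'$ in $t$ variables take at most $(C_0bD')^t$ sign patterns in $\{-,0,+\}^b$, where $C_0$ is absolute. Compare each entry of $J_G$ with each multiple of $\alpha/(\rho D)$ in $[-1,1]$. Two matrices with the same outcomes differ by at most $\alpha/\rho$ in operator norm. Hence the set of all $J_G$, and also its closure, splits into at most $(nR_1)^C$ classes of diameter at most $\alpha/\rho$ in that norm.

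The closure contains the orthogonal projector on $\mathcal W_G$, which is $\lim_{t\to\infty}J_{tG}$. From each class that contains such a projector with $\operatorname{rank}G=r$, choose one. Their ranges are the required subspaces.

Fix one of these subspaces, $V$, and keep only the $Y\in\mathcal Y$ within $\alpha$ of it. Let $\pi:V\to E$ extract the first column, and put $\sigma=Q^{-1/4}$. Decompose $V=V_+\oplus V_-$ orthogonally, where $V_+$ is spanned by the right singular vectors of $\pi$ with singular values above $\sigma$. Let $d_\pm=\dim V_\pm$, and let $Y_\pm$ be the projections of $Y$ on $V_\pm$. Then
$$d_++d_-\le rn,\qquad|Y_\pm|\le\rho,\qquad|Y-Y_+-Y_-|\le\alpha .$$

*Case $d_+\le n/2$.* The normalized first columns $v/|v|$ lie within $(\sigma\rho+\alpha)/R\le3\nu\sigma$ of the subspace $\pi V_+$. So they split into at most $(C/\sigma)^{n/2}$ sets of diameter at most $\varepsilon=7\nu\sigma$. Apply (4) to these sets of unit vectors with $\tau=L\varepsilon$. Since $\tau\ge u\alpha/R$, (6) applies to the line spanned by each $v$. The probability of a hit is at most
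$$(C/\sigma)^{n/2+1}e^{2n}(Cu^3\sigma)^{n-1}\le(Cu^3Q^{-1/8})^n\sqrt Q. \tag{7}$$

*Case $d_+>n/2$.* We subdivide three times.

1. Split the matrices into cells on which $Y_-$ varies by at most $\alpha$ and $Y_+$ by at most $\alpha\sqrt Q/2$. This takes at most $(C\rho/\alpha)^{d_-}(C\rho/(\alpha\sqrt Q))^{d_+}$ cells. Each has diameter at most $\alpha\sqrt Q/2+3\alpha\le\alpha\sqrt Q$.
2. The first columns are resonant, and $\theta^{-4Ks}=u^n$. By Lemma 2(b), each cell splits into at most $2e^{2\Delta^2}u^n\le(Cu)^n$ parts on which the first column varies by at most $2\alpha$.
3. For $Y,Y'$ in one part, $\sigma|Y_+-Y'_+|\le|\pi(Y_+-Y_+')|\le5\alpha$. So each part splits into at most $(C/\sigma)^{d_+}$ pieces on which $Y_+$ varies by at most $\alpha$.

The pieces have diameter at most $4\alpha$. Since $\sigma\sqrt Q=Q^{1/4}$, their number is at most
$$(Cu)^n(R/\alpha)^{rn}Q^{-n/8}.$$
Take $Y_0$ in a piece, with first column $v_0$. By the minimality of $|v_0|$, (6) applies to $Y_0/|v_0|$ with $|v_0|$ in place of $R$. It gives $\Gamma(Y_0,L\alpha)\le C(u^3\alpha/R)^r$. Apply (4) with $\varepsilon=4\alpha$ and $\tau=L\alpha$, and sum over the pieces. The probability of a hit is at most
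$$(Cu^{3\nu+1}Q^{-1/8})^n(R/\alpha)^{2r}. \tag{8}$$

Both (7) and (8) are at most
$$(Cu^{4\nu}Q^{-1/8})^nR_1^{2\nu}=(Cs^{-1/16}q^{-1/16})^nR_1^{2\nu}.$$
Fix $s$ so large that $Cs^{-1/16}\le1$. Summing over $V$, $r$ and $R$ gives at most $(nR_1)^Cq^{-n/16}$. Finally, fix $\gamma$ so small that this is at most $q^{-n/32}$ for large $n$.

**Step 5: polynomial equations.** By Steps 1, 2 and 4, outside an event of probability $q^{-n}+q^{-\kappa n/4}+q^{-n/32}$, every nonzero $w\in\mathcal W$ with $B^\top w=0$ has a spread range with no resonant vector of norm at most $R_1$. Let $P\in E^r$ be an orthonormal basis of such a range, and put $\tau=u\alpha/R_1\le q^{-\gamma n/2}$. By (3) and (6), $P^\top a$ falls in any given ball of radius $\tau$ with probability at most $C(u^2\tau)^r$.

Consider the zeros of $f$ in the ball of radius $\rho\ge\tau$ around $P^\top\mu$. By Wongkew's theorem [19], for a nonzero polynomial of degree at most $\nu$ on $\mathbb R^r$, the $\tau$-neighborhood of this set has volume at most $C\tau\rho^{r-1}$. The set is therefore covered by $C(\rho/\tau)^{r-1}$ balls of radius $\tau$. Take $\rho=\tau^{-1/(\nu+1)}$ and use Chebyshev's inequality outside the large ball. We get
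$$\mathbb P_a\big(f(P^\top a)=0\big)\le Cu^{2\nu}\tau\rho^{\nu-1}+C\rho^{-2}\le Cu^{2\nu}\tau^{2/(\nu+1)}\le q^{-cn}.\qquad∎$$

*Proof of Lemma 1.* Let the generic rank be attained at a real matrix $A_*$. After deleting rows of the $S_i$, we may assume that $M(A_*)$ has full row rank $p\ge1$. Define
$$W=\{[S_1^\top z,\dots,S_k^\top z]:z\in\mathbb C^p\}\subseteq\mathbb C^{m\times k}.$$
This parametrization by $z$ is injective. Hence $M(A)$ has rank $p$ exactly when $w\mapsto A^\top w$ is injective on $W$. Call such a matrix $A$ *good*. Put $\nu=2k^2$ and
$$\mathcal W=\{[\operatorname{Re}w_1,\operatorname{Im}w_1,\dots,\operatorname{Re}w_k,\operatorname{Im}w_k]:w_1,\dots,w_k\in W\}.$$
Since $A_*$ is real and good, $\mathcal W$ satisfies the hypothesis of Lemma 3.

Suppose that $n\ge n_0$. Obtain $A_j$ by adding the first $j$ columns of an independent standard Gaussian matrix to the first $j$ columns of $A$. The matrix $A_n$ has a density, so it is almost surely good. If $A_0=A$ is not good, there is then some $j$ for which $A_j$ is good and $A_{j-1}$ is not.

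Fix $j$. Condition on the matrix $B$ of the $n-1$ columns shared by $A_j$ and $A_{j-1}$, and let $U=\{w\in W:B^\top w=0\}$. The event in question is possible only if $U\ne0$ and $w\mapsto a^\top w$ is injective on $U$ for some real vector $a$. In that case $U$ has a basis $w_1,\dots,w_{k'}$ with $k'\le k$. Some $k'\times k'$ minor of the matrix with rows $a^\top w_i$ is then a nonzero polynomial in $a$.

Collect the real and imaginary parts of the $w_i$, padded with zeros, into $w\in\mathcal W$. Let $P$ be an orthonormal basis of $\mathcal R(w)$. The real or the imaginary part of the minor has the form $f(P^\top a)$, with $f\ne0$ of degree at most $k$. If $A_{j-1}$ is not good, this expression vanishes at the $j$th column of $A$, which is independent of $B$. Lemma 3 and a sum over $j$ bound the failure probability by $2nq^{-cn}$. This proves the claim for large $n$, after decreasing $c$.

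For bounded $n$, (3) and (5) show that every atom of $\xi$ has mass at most $q^{-\kappa}$. The Schwartz–Zippel argument [6], applied to a nonzero minor of degree at most $kn$, bounds the failure probability by $\min(1,knq^{-\kappa})$. This is at most $(knq^{-\kappa})^t$ for every $t\in(0,1]$, and a small $t$ gives the claim. ∎

Lemma 1 also holds for complex $A$ whose real and imaginary parts are independent matrices as above. To see this, stack the two parts and replace $S_i$ by $S_i[I,\ \mathrm iI]$. The theorem below therefore holds for such $A$ too.

We now return to (1). The set of signals consistent with $y$ is
$$\mathcal X(y)=\{x\in\mathbb C^n:TAx=y\text{ for some }T\in\mathcal T\}.$$
When $m\ge2n$, an $m\times m$ matrix $T$ has at most one eigenvalue of geometric multiplicity greater than $m-n$. Let $\lambda(T)$ be that eigenvalue if it exists, and $1$ otherwise.

**Theorem 4.** *Let $m>n$ and $\ell=\lceil n/(m-n)\rceil$. Let $\mathcal T$ be any set of $N$ invertible complex $m\times m$ matrices, and let $A$ have iid entries of resolution $q$.*

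1. *With probability at least $1-2N^{\ell+1}q^{-cm}$, where $c=c(K,\ell)>0$, we have $\dim\operatorname{span}\mathcal X(y)\le\ell$ for every $y$.*
2. *Let $m\ge2n$. With probability at least $1-4N^2q^{-cn}$, where $c=c(K)>0$, all $T_1,T_2\in\mathcal T$ and all $x,z\in\mathbb C^n$ satisfy*
$$T_1Ax=T_2Az\ \Longrightarrow\ x=\lambda(T_1^{-1}T_2)\,z.$$
*On this event, $y$ determines $x$ if all the numbers $\lambda(T_1^{-1}T_2)$ equal $1$. Otherwise it determines $x$ up to one of these scales.*

*If the entries have every resolution for a fixed $K$, as Gaussian entries do, both conclusions hold almost surely, also for countably infinite $\mathcal T$.*

*Proof.* 1) Put $k=\ell+1$. The definition of $\ell$ gives $kn\le\ell m$. Append iid columns to $A$ and zeros to the signals. This preserves any violation of the conclusion, so we may assume that $n=\lfloor\ell m/k\rfloor\ge m/3$.

Fix $T_1,\dots,T_k\in\mathcal T$, not necessarily distinct. Define a surjective map $\Lambda:\mathbb C^{m\times k}\to\mathbb C^{\ell m}$ by
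$$\Lambda[v_1,\dots,v_k]=(T_iv_i-T_kv_k)_{i\le\ell}.$$
The map $X\mapsto\Lambda(AX)$ on $\mathbb C^{n\times k}$ has a matrix of the form $M(A)$. By Lemma 1, it has generic rank except with probability $2q^{-cm}$. Assume that it does.

We use a standard property of matrices of maximal rank in a linear space [20]:
$$M(A')\,\mathcal N(M(A))\subseteq\mathcal R(M(A))\qquad\text{for all }A'\in\mathbb C^{m\times n}. \tag{9}$$
To verify it, choose $X_i$ whose images under $M(A)$ form a basis of its range. Suppose that $M(A)X=0$ and that $M(A')X$ is outside the range. For small $t\ne0$, the vectors $M(A+tA')X_i$ and $M(A+tA')X/t=M(A')X$ are then independent. This contradicts maximality.

Now suppose that $T_1Ax_1=\dots=T_kAx_k$ with $X=[x_1,\dots,x_k]$ of rank $k$. As $A'$ varies, $A'X$ runs over all of $\mathbb C^{m\times k}$. By (9), $M(A)$ has rank $\ell m\ge kn$. It is thus injective, which contradicts $M(A)X=0$. A union bound over the $N^k$ tuples proves 1).

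2) Fix a pair, and put $T=T_1^{-1}T_2$ and $\lambda=\lambda(T)$. For any matrix $A$, the nullspace of $[A,-TA]$ contains $\{(\lambda z,z):(T-\lambda I)Az=0\}$. The desired implication says that these two spaces are equal. It is therefore equivalent to
$$\operatorname{rank}[A,-TA]=n+\operatorname{rank}\,(T-\lambda I)A. \tag{10}$$

First let $A$ be Gaussian. Almost surely it is injective, and its range meets every eigenspace of $T$ of dimension at most $m-n$ only in zero. Letting $q\to\infty$ in 1), it also almost surely satisfies that conclusion for $\{I,T\}$ with $\ell=1$. Suppose $Ax=TAz$. If $z=0$, then $x=0$. Otherwise $x=\lambda'z$ for some $\lambda'$, so $Az$ is an eigenvector of $T$ with eigenvalue $\lambda'$. This forces $\lambda'=\lambda$.

Hence the two generic ranks satisfy (10). For entries of resolution $q$, Lemma 1 shows that both ranks are generic except with probability $4q^{-cn}$. A union bound over the pairs proves 2).

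For the last assertion, let $q\to\infty$ for each tuple of transformations and take a countable union of null events. ∎

The bound $\ell$ cannot be lowered, and the alphabet must grow with $N$.

**Proposition 5 (Converse).** *Let $m>n$.*

1. *There is a set of $\ell=\lceil n/(m-n)\rceil$ permutation matrices such that, for almost all $A$, some $\mathcal X(y)$ contains $\ell$ independent vectors.*
2. *For every alphabet $\Sigma\subset\mathbb C$ of size $q\ge2$, there is a set of at most $q^m$ invertible diagonalizable matrices such that, for every $A\in\Sigma^{m\times n}$, some $\mathcal X(y)$ spans $\mathbb C^n$.*

*Proof.* 1) Let $Z$ be the cyclic shift and $\mathcal T=\{Z^{-i}:0\le i<\ell\}$. The eigenvalues of $Z$ are distinct. So for almost all $A$, the range $\mathcal R(A)$ has dimension $n$ and contains no eigenvector of $Z$.

Since $\ell(m-n)<m$, the $\ell$ subspaces $Z^{-i}\mathcal R(A)$ share a vector $y\ne0$. Write $Z^iy=Ax_i$, so that $x_i\in\mathcal X(y)$. If the $x_i$ were dependent, the vectors $y,Zy,\dots,Z^{\ell-1}y$ would span a nonzero $Z$-invariant subspace of $\mathcal R(A)$. That subspace would contain an eigenvector of $Z$, a contradiction.

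2) Choose $y$ outside the finitely many lines spanned by vectors in $\Sigma^m$. For each nonzero $a\in\Sigma^m$, include in $\mathcal T$ a linear involution that exchanges $a$ and $y$. If column $i$ of $A$ is nonzero, then $e_i\in\mathcal X(y)$. If, in addition, column $j$ is zero, then $e_i+e_j\in\mathcal X(y)$. So $\mathcal X(y)$ spans $\mathbb C^n$ unless $A=0$, in which case $\mathcal X(0)=\mathbb C^n$. ∎

**Corollary 6.** *There is an absolute constant $C$ with the following property. Let $m\ge2n$ and $0<\epsilon<1$, and let the entries of $A$ be iid uniform on $q\ge2$ equally spaced real levels. If*
$$\log q\ge Cn^{-1}\log(2N/\epsilon),$$
*then conclusion 2) of Theorem 4 holds with probability at least $1-\epsilon$.*

*For $m=2n\ge4$, the number of bits per entry needed for recovery up to scale, in the worst case over sets of $N$ invertible transformations, is $\Theta(1+n^{-1}\log N)$.*

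*Proof.* Apply Theorem 4 with $K=80$. For the lower bound, a one-letter alphabet gives no injective matrix, and Proposition 5 shows that an alphabet of size $q\ge2$ can serve all such sets only if $q^{2n}>N$. ∎

## III. Extension to Non-Invertible Transformations

Lemma 1 puts no condition on the $S_i$. We may therefore let $\mathcal T$ consist of $N$ arbitrary complex matrices of a common size $m'\times m$.

Suppose that all of them have rank at least $p>n$. Then part 1) of Theorem 4 holds with $p$ in place of $m$, both in the definition of $\ell$ and in the probability bound. Indeed, the map $\Lambda$ now has rank at least $\ell p$. We pad $A$ to $\lfloor\ell p/(\ell+1)\rfloor$ columns, and (9) gives the same contradiction.

For exact recovery no rank assumption is needed. Say that $A$ *identifies* $\mathcal T$ if $T_1Ax=T_2Az$ implies $x=z$ for all $T_1,T_2\in\mathcal T$.

**Proposition 7.** *Either almost every matrix identifies $\mathcal T$, or almost none does. A matrix with iid entries of resolution $q$ behaves as almost every matrix does with probability at least $1-4N^2q^{-cn}$, where $c=c(K)>0$.*

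*Proof.* As in (10), $A$ identifies $\mathcal T$ exactly when
$$\operatorname{rank}[T_1A,-T_2A]=n+\operatorname{rank}\,(T_2-T_1)A$$
for all pairs. These $2N^2$ ranks are generic for almost every matrix. By Lemma 1, they are generic for the random matrix with the stated probability. ∎

Thus every criterion for generic unique recovery of all $x\in\mathbb C^n$ under finitely many linear maps carries over to discrete matrices, with unchanged hypotheses. For example, Peng and Tsakiris [5, Theorem 1] prove generic uniqueness under two conditions:

- every member of $\mathcal T$ has rank at least $2n$;
- for each pair, the set of $v$ with $T_1v=\lambda T_2v\ne0$ for some $\lambda\ne1$ has dimension at most $m-n$.

Under the same conditions, a random sign matrix identifies $\mathcal T$ with probability at least $1-4N^22^{-cn}$.

## IV. Conclusion and Future Work

Recovery under an unknown transformation does not need a generic sensing matrix. At $2n$ measurements, one random bit per entry suffices for exponentially many transformations, and larger families need only an alphabet of size $N^{O(1/n)}$. With fewer than $2n$ measurements, the ambiguity grows from a line to a subspace of dimension at most $\lceil n/(m-n)\rceil$.

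We did not optimize the constant $c$, and its best value is open. It is also natural to ask whether Lemma 1 holds for arbitrary independent entries, with $1/q$ replaced by the largest atom. Karingula and Lovett [12] conjectured such a bound for a single square matrix. Robustness to noise would require quantitative assumptions on $\mathcal T$, which our results do not make.
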